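# Conjugacy for Submodular Convex Functions over the Real Space

Claude

*Autonomous unpublished manuscript*

## — Two Compensating Coordinates Suffice, and One Does Not —

**Abstract**

Murota–Shioura proved that M-convex and L-convex functions on $\mathbf R^n$ are conjugate to each other. The former obey an exchange axiom in which a change of one coordinate is compensated by one other coordinate. The latter are submodular and linear in the all-one direction. We remove the linearity assumption. The conjugates of closed proper convex submodular functions are exactly the closed proper functions that obey an exchange axiom with at most *two* compensating coordinates, at exchange rates that may depend on the points. The number two is optimal: one coordinate suffices for $n\le 3$, but for every $n\ge4$ it fails for the indicator function of a polytope. This gives a negative answer to a question on the S-convexity of Chen–Li, stated as open by Galichon–Hsieh–Sylvestre. We also obtain an explicit step length for the exchange and, for M-convex functions, the best possible step length.

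**Keywords:** discrete convex analysis, submodular function, exchange axiom, conjugate function, S-convex function.

## 1 Introduction

Conjugacy links the two basic structures of discrete convex analysis, the exchange axiom and submodularity. Murota [7] established it on the integer lattice, and Iwamasa [5] has recently carried the discrete theory over to classical root systems. For functions of real variables it is due to Murota–Shioura [9, 10].

A closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it has the following property, where $\chi_i$ is the $i$-th unit vector and $\mathrm{supp}^\pm$ are the positive and negative supports.

**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall i\in\mathrm{supp}^+(x-y)$, $\exists j\in\mathrm{supp}^-(x-y)$, $\exists\alpha_0>0$:
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(\forall\alpha\in[0,\alpha_0]).$$

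A closed proper convex function $g$ is *L-convex* if it has both of the following properties.

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)\quad(\forall p,q\in\mathrm{dom}\,g)$.

**(LF2)** $\exists r\in\mathbf R$: $g(p+\lambda\mathbf 1)=g(p)+\lambda r\quad(\forall p\in\mathrm{dom}\,g,\ \forall\lambda\in\mathbf R)$.

By [9, Theorem 1.1], the conjugacy $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ is a bijection between these two classes.

Many convex functions are submodular, that is, satisfy (LF1), without being L-convex or L$^\natural$-convex. Two descriptions of their conjugates have been proposed.

Chen–Li [1] kept a single compensating coordinate but let the exchange rate vary, replacing $\chi_i-\chi_j$ by $\chi_i-\beta\chi_j$ or by $\chi_i$. They called the resulting convex functions *S-convex*. They proved that a closed proper S-convex function has a submodular conjugate. They proved the converse for continuously differentiable, strictly convex functions with open effective domain.

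Galichon–Hsieh–Sylvestre [4] instead let all coordinates in $\mathrm{supp}^-(x-y)$ take part in the compensation. Their *exchangeability* characterizes the conjugates of closed proper convex submodular functions without regularity assumptions, and Léger–Sylvestre [6] extended this result to Banach lattices. An exchange of this kind may move all $n$ coordinates. Whether every closed proper exchangeable function is S-convex is stated as an open problem in [4, Section 2.3.5], where the case of sets is also left open.

The aim of this paper is to determine how many compensating coordinates are needed. For a positive integer $k$, consider the following axiom.

**(S$_k$-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall i\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathbf R^n_+$ with $\mathrm{supp}\,v\subseteq\mathrm{supp}^-(x-y)$ and $|\mathrm{supp}\,v|\le k$, $\exists\alpha_0>0$:
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-v))+f(y+\alpha(\chi_i-v))\qquad(\forall\alpha\in[0,\alpha_0]).$$

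We call $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ *S$_k$-convex* if it is closed and proper and satisfies (S$_k$-EXC). Convexity is not assumed. Our main result is a conjugacy theorem without (LF2).

**Theorem 1.1.**

(i) *If $f$ is S$_2$-convex, then $f$ is convex, $f^\bullet$ is a closed proper convex submodular function, and $f^{\bullet\bullet}=f$.*

(ii) *If $g$ is a closed proper convex submodular function, then $g^\bullet$ is S$_2$-convex and $g^{\bullet\bullet}=g$.*

(iii) *Conjugacy is a bijection between these two classes of functions on $\mathbf R^n$.*

The exchange can be made with a step length that does not depend on the function.

**Theorem 1.2.** *Let $g$ be a closed proper convex submodular function and $f=g^\bullet$. Let $x,y\in\mathrm{dom}\,f$, $i\in\mathrm{supp}^+(x-y)$, and $t=|\mathrm{supp}^-(x-y)|$.*

(i) *For $\alpha=\{x(i)-y(i)\}/\max\{1,2t-1\}$, there is a vector $v$ with $\mathbf 0\le v\le(y-x)\vee\mathbf 0$ and $|\mathrm{supp}\,v|\le2$ such that*
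$$f(x)+f(y)\ge f(x-\alpha\chi_i+v)+f(y+\alpha\chi_i-v).$$

(ii) *If $g$ also satisfies* (LF2), *then $t\ge1$, and the inequality in* (M-EXC) *holds for some $j\in\mathrm{supp}^-(x-y)$ with $\alpha_0=\{x(i)-y(i)\}/t$. For no $t$ can the factor $1/t$ be increased.*

Part (ii) doubles the step length $\{x(i)-y(i)\}/2t$ of [9, Theorem 3.12]. The factor in (i) is within a factor of four of the best possible (Remark 4.6). We do not determine the best value.

The number two in Theorem 1.1 cannot be reduced, which settles the problem of [4].

**Theorem 1.3.**

(i) *For $n\le3$, every S$_2$-convex function on $\mathbf R^n$ is S$_1$-convex.*

(ii) *For every $n\ge4$, there is a closed proper convex function on $\mathbf R^n$ that has a submodular conjugate and is not S$_1$-convex. It can be chosen to be the indicator function of a polytope, or finite and continuously differentiable, or finite and strictly convex.*

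In particular, neither differentiability nor strict convexity can be dropped from the converse proved by Chen–Li.

The main step is Theorem 1.2 (i). We first let the two points move their $i$-th coordinates by different amounts, and charge a price $\theta$ for the imbalance. At each fixed price, one compensating coordinate turns out to be enough. The prices at which a given coordinate fails form an interval. Hence, by Helly's theorem on the line, two coordinates serve all prices between them, and duality then removes the imbalance.

Section 2 collects tools and examples. Section 3 treats S$_k$-convex functions. Section 4 treats submodular convex functions and proves Theorem 1.2. Theorems 1.1 and 1.3 are proved in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $N=\{1,\dots,n\}$. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum. For $x\in\mathbf R^n$ we write
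$$x^+=x\vee\mathbf 0,\qquad x^-=(-x)\vee\mathbf 0,\qquad x(X)=\sum_{l\in X}x(l)\quad(X\subseteq N).$$
The sets of indices of the positive, negative and nonzero components of $x$ are $\mathrm{supp}^+(x)$, $\mathrm{supp}^-(x)$ and $\mathrm{supp}\,x$. For vectors $a\le b$ we put $[a,b]=\{x\mid a\le x\le b\}$.

Functions take values in $\mathbf R\cup\{+\infty\}$. A function $f$ is *proper* if $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty, and *closed* if its epigraph is closed. The indicator function of a set $S$ is $\delta_S$, and its support function is $\sigma_S=\delta_S^\bullet$.

**Theorem 2.1** ([11, Theorem 12.2]). *If $f$ is closed proper convex, then so is $f^\bullet$, and $f^{\bullet\bullet}=f$.*

**Theorem 2.2** (minimax theorem [2]). *Let $C$ and $D$ be nonempty convex sets in Euclidean spaces, with $C$ compact. Let $L:C\times D\to\mathbf R$ be continuous and convex in its first argument and concave in its second. Then $\min_C\sup_DL=\sup_D\min_CL$.*

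We use Lagrange duality in the following standard form, which needs no constraint qualification.

**Lemma 2.3.** *Let $c$ be a closed proper convex function with bounded effective domain, and let $\ell$ be a real-valued affine function. Then*
$$\inf\{c(w)\mid\ell(w)=0\}=\sup_{\theta\in\mathbf R}\min_w\{c(w)+\theta\ell(w)\},$$
$$\inf\{c(w)\mid\ell(w)\le0\}=\sup_{\theta\ge0}\min_w\{c(w)+\theta\ell(w)\}.$$
*Each infimum is attained if it is finite.*

*Proof.* Let $\varphi(s)$ be the infimum of $c$ subject to $\ell(w)=s$, respectively $\ell(w)\le s$. By compactness, finite infima are attained and $\varphi$ is closed proper convex. We have $-\varphi^\bullet(-\theta)=\min_w\{c(w)+\theta\ell(w)\}$, except that in the second case $\varphi^\bullet(-\theta)=+\infty$ for $\theta<0$. Both formulas therefore say that $\varphi(0)=\varphi^{\bullet\bullet}(0)$. □

We also use the following elementary facts (see [13]).

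- Separable functions satisfy (LF1) with equality.
- The function $\varphi(ap(i)-bp(j))$ is submodular if $\varphi$ is convex and $a,b\ge0$.
- Submodularity is preserved by sums, increasing pointwise limits, permutations of the variables, and the substitution $p\mapsto-p$.
- If $G(p,q)$ is finite and jointly submodular and $D$ is a sublattice, then $\inf_{q\in D}G(p,q)$ is submodular in $p$, provided it is finite.

### 2.2 Examples

Theorem 1.1 applies to the following functions, which in general are neither L-convex nor L$^\natural$-convex.

**Example 2.4** (quadratic functions). For a symmetric positive semidefinite matrix $A$, the function $\frac12p^{\mathrm T}Ap$ is submodular exactly when the off-diagonal entries of $A$ are nonpositive. L$^\natural$-convexity requires in addition that the column sums be nonnegative [9, Example 2.5]. □

**Example 2.5** (flows with gains). Suppose that each arc $e=(i,j)$ of a directed graph on $N$ has a gain $\gamma_e>0$ and a convex function $g_e:\mathbf R\to\mathbf R$. Then $g(p)=\sum_{e=(i,j)}g_e(\gamma_ep(j)-p(i))$ is convex and submodular. By [11, Section 16], its conjugate is the minimum cost of a generalized flow:
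$$g^\bullet(x)=\inf\Big\{\sum_eg_e^\bullet(\xi_e)\ \Big|\ \sum_{e=(i,j)}\xi_e(\gamma_e\chi_j-\chi_i)=x\Big\}.\qquad\square$$

## 3 S$_k$-convex Functions over the Real Space

### 3.1 Classes of S$_k$-convex Functions

Let $\mathcal S^k_n$ be the class of S$_k$-convex functions on $\mathbf R^n$, and let $\mathcal M_n$ be the class of M-convex functions. The definitions give
$$\mathcal M_n\subseteq\mathcal S^1_n\subseteq\mathcal S^2_n\subseteq\mathcal S^3_n\subseteq\cdots.$$
By Theorem 3.3 below, $\mathcal S_n^1$ is the class of closed proper S-convex functions of [1].

**Proposition 3.1.** *Let $f\in\mathcal S^k_n$ and $\varphi(x)=\sum_l\varphi_l(x(l))$, where each $\varphi_l$ is closed proper convex. If $f+\varphi$ is proper, then $f+\varphi\in\mathcal S^k_n$.*

*Proof.* For small $\alpha$, the two new points in (S$_k$-EXC) lie in $[x\wedge y,x\vee y]$ and have sum $x+y$. By the convexity of each $\varphi_l$, their $\varphi$-values add up to at most $\varphi(x)+\varphi(y)$. □

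### 3.2 Fundamental Properties of S$_k$-convex Functions

Closedness allows small exchanges to be accumulated. Extremal arguments of this kind are used for M-convex functions in [9, Section 3].

**Lemma 3.2.** *Let $f\in\mathcal S^k_n$, $x,y\in\mathrm{dom}\,f$, $d=x-y$, and $I\subseteq\mathrm{supp}^+(d)$. Then there is $z\in\mathbf R^n$ such that*
$$z(l)=d(l)/2\quad(l\in I),\qquad-d^-(l)/2\le z(l)\le0\quad(l\notin I),$$
$$f(x-z)+f(y+z)\le f(x)+f(y).\tag{3.1}$$

*Proof.* Let $u$ agree with $d/2$ on $I$ and vanish elsewhere. The set $Z$ of vectors $z\in[-d^-/2,u]$ satisfying (3.1) is compact and contains $\mathbf 0$. Choose $z\in Z$ maximizing $z(I)$, and suppose that $z(i)<d(i)/2$ for some $i\in I$.

The points $x-z$ and $y+z$ have difference $d-2z$. Its $i$-th component is positive, and each $j\in\mathrm{supp}^-(d-2z)$ satisfies $j\in\mathrm{supp}^-(d)$ and $z(j)>-d^-(j)/2$. Let $v$ be given by (S$_k$-EXC) for these two points and $i$. For small $\alpha>0$, the vector $z+\alpha(\chi_i-v)$ belongs to $Z$ and has a larger sum over $I$, a contradiction. □

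Convexity is automatic. The corresponding fact for exchangeable functions appears in [4, 6].

**Theorem 3.3.** *Every S$_k$-convex function is convex.*

*Proof.* Let $x,y\in\mathrm{dom}\,f$. Lemma 3.2 with $I=\mathrm{supp}^+(x-y)$ gives points $x'=x-z$ and $y'=y+z$ with $x'\le y'$. Apply the lemma again to $(y',x')$ with $I=\mathrm{supp}^+(y'-x')$. The resulting vector is $(y'-x')/2$, so
$$2f((x+y)/2)\le f(x')+f(y')\le f(x)+f(y).$$
The epigraph of $f$ is thus a closed set containing the midpoint of any two of its points, and hence is convex. □

## 4 Submodular Convex Functions over the Real Space

Let $\mathcal G_n$ be the class of closed proper convex functions on $\mathbf R^n$ with (LF1). Throughout this section, $g\in\mathcal G_n$ and $f=g^\bullet$.

### 4.1 Exchange with Unrestricted Compensation

Our starting point is that $f$ is exchangeable. This is due to Galichon–Hsieh–Sylvestre; see also [6], and [8] for an earlier discrete counterpart proved by duality. We include the short proof.

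**Lemma 4.1** ([4, Theorem 2.3]). *For $x,y\in\mathrm{dom}\,f$ and $u\in[\mathbf 0,(x-y)^+]$, there is $v\in[\mathbf 0,(x-y)^-]$ such that*
$$f(x-u+v)+f(y+u-v)\le f(x)+f(y).$$

*Proof.* Put $d=x-y$. The left-hand side is the supremum over $p,q\in\mathrm{dom}\,g$ of
$$L(v;p,q)=\langle p,x\rangle+\langle q,y\rangle+\langle q-p,u-v\rangle-g(p)-g(q).$$
By Theorem 2.2, it suffices to find, for each $(p,q)$, some $v\in[\mathbf 0,d^-]$ with $L(v;p,q)\le f(x)+f(y)$.

Take $v(l)=d^-(l)$ if $q(l)>p(l)$, and $v(l)=0$ otherwise. Then $\langle q-p,u-v\rangle\le\langle(q-p)^+,d\rangle$. Together with (LF1), this gives
$$L(v;p,q)\le\langle p\vee q,x\rangle-g(p\vee q)+\langle p\wedge q,y\rangle-g(p\wedge q)\le f(x)+f(y).\qquad\square$$

### 4.2 Exchange with Two Compensating Coordinates

We now prove Theorem 1.2 (i). Fix $x$, $y$ and $i$ as in that theorem, and put $d=x-y$ and $J=\mathrm{supp}^-(d)$. If $t=|J|\le1$, then Lemma 4.1 with $u=d(i)\chi_i$ gives the assertion. We therefore assume $t\ge2$ in this subsection.

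For $K\subseteq J$, define the compact convex set
$$W_K=\{(\alpha,\beta,v)\mid\alpha,\beta\in[0,d(i)],\ v\in[\mathbf 0,d^-],\ \mathrm{supp}\,v\subseteq K\},$$
and write $W_j$ for $W_{\{j\}}$. For $w=(\alpha,\beta,v)\in W_J$ and $\theta\in\mathbf R$, put
$$\begin{aligned}
c(w)&=f(x-\alpha\chi_i+v)+f(y+\beta\chi_i-v)-f(x)-f(y),\\
c_\theta(w)&=c(w)+\theta(\alpha-\beta),\\
m(w)&=\alpha+\beta.
\end{aligned}$$
The function $c_\theta$ is closed and convex on $W_J$, and $c_\theta(\mathbf 0)=0$. We regard $w$ as an exchange of size $m(w)$, which is balanced if $\alpha=\beta$.

The next two lemmas show that an exchange can be split, and that it can be enlarged, without raising its cost.

**Lemma 4.2.** *Let $j\in K\subseteq J$ and $w\in W_K$ with $c(w)<+\infty$. Then $w=w'+w''$ for some $w'\in W_j$ and $w''\in W_{K\setminus\{j\}}$ with*
$$c_\theta(w')+c_\theta(w'')\le c_\theta(w)\qquad(\forall\theta\in\mathbf R).$$

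*Proof.* Let $w=(\alpha,\beta,v)$, and put $x'=x-\alpha\chi_i+v$, $y'=y+\beta\chi_i-v$ and $u=v(j)\chi_j$. Note that $x'-x=v-\alpha\chi_i$ and $y-y'=v-\beta\chi_i$. Lemma 4.1, applied with $u$ to the pairs $(x',x)$ and $(y,y')$, gives $\alpha'\in[0,\alpha]$ and $\beta'\in[0,\beta]$ such that
$$\begin{aligned}
f(x'-u+\alpha'\chi_i)+f(x+u-\alpha'\chi_i)&\le f(x')+f(x),\\
f(y-u+\beta'\chi_i)+f(y'+u-\beta'\chi_i)&\le f(y)+f(y').
\end{aligned}$$
Put $w'=(\alpha',\beta',u)$ and $w''=w-w'$. Adding the two inequalities gives $c(w')+c(w'')\le c(w)$. The assertion follows because $c_\theta-c$ is linear. □

**Lemma 4.3.** *Let $w\in W_J$ with $c(w)<+\infty$ and $m(w)\le d(i)$. Then there is $\widehat w\in W_J$ with $m(\widehat w)=2d(i)-m(w)$ and $c_\theta(\widehat w)\le c_\theta(w)$ for all $\theta$.*

*Proof.* Let $w=(\alpha,\beta,v)$, and define $x'$ and $y'$ as in the previous proof. Then
$$\varepsilon:=x'(i)-y'(i)=d(i)-m(w)\ge0,\qquad(x'-y')^-=(d^--2v)^+.$$
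Apply Lemma 4.1 to $(x',y')$ with $u=\varepsilon\chi_i$, and let $v'\in[\mathbf 0,(d^--2v)^+]$ be the resulting vector. Put $\widehat w=(\alpha+\varepsilon,\beta+\varepsilon,v+v')$.

We have $\alpha+\varepsilon\le d(i)$, $\beta+\varepsilon\le d(i)$, and $v+v'\le v\vee(d^--v)\le d^-$. Hence $\widehat w\in W_J$. Moreover $c(\widehat w)\le c(w)$, the imbalance $\alpha-\beta$ is unchanged, and $m(\widehat w)=m(w)+2\varepsilon$. □

We put
$$a=\frac{2d(i)}{2t-1}.$$
At a fixed price of imbalance, one compensating coordinate is enough.

**Proposition 4.4.** *For every $\theta\in\mathbf R$, there are $j\in J$ and $w\in W_j$ with $m(w)\ge a$ and $c_\theta(w)\le0$.*

*Proof.* Suppose that this fails for some $\theta$. For each $j\in J$, apply Lemma 2.3 to $c_\theta$ restricted to $W_j$, with the constraint $a-m(w)\le0$. The infimum is positive, possibly $+\infty$. Hence there is $\tau_j\ge0$ such that
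$$c_\theta(w)>\tau_j\{m(w)-a\}\qquad(\forall w\in W_j).\tag{4.1}$$
Taking $w=\mathbf 0$ shows that $\tau_j>0$. Renumber the coordinates so that $J=\{1,\dots,t\}$ and $\tau_1\le\dots\le\tau_t$, and put
$$c^*=\min\{c_\theta(w)\mid w\in W_{\{2,\dots,t\}}\}.$$

**Claim.** If $h\in\{1,2\}$, $w\in W_{\{h,\dots,t\}}$ and $c_\theta(w)\le c^*$, then $m(w)<(t-h+1)a$.

[Proof of Claim] Use Lemma 4.2 to split off the coordinates $h,h+1,\dots,t-1$ in this order. This gives $w=w_h+\dots+w_t$ with $w_l\in W_l$, such that the remainders $\overline w_l=w_l+\dots+w_t$ and $\overline w_{t+1}=\mathbf 0$ satisfy
$$c_\theta(w_l)+c_\theta(\overline w_{l+1})\le c_\theta(\overline w_l)\qquad(h\le l\le t).$$
All these values are finite. Each $\overline w_{l+1}$ belongs to $W_{\{2,\dots,t\}}$, so
$$s_l:=\sum_{j=h}^lc_\theta(w_j)\le c_\theta(w)-c_\theta(\overline w_{l+1})\le c^*-c^*=0\qquad(h\le l\le t).$$
By (4.1) and summation by parts,
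$$m(w)-(t-h+1)a<\sum_{l=h}^t\frac{c_\theta(w_l)}{\tau_l}=\sum_{l=h}^{t-1}s_l\Big(\frac1{\tau_l}-\frac1{\tau_{l+1}}\Big)+\frac{s_t}{\tau_t}\le0.$$
[End of Claim]

Let $w\in W_{\{2,\dots,t\}}$ attain $c^*$. The Claim with $h=2$ gives $m(w)<(t-1)a<d(i)$. Thus Lemma 4.3 applies to $w$, and the Claim with $h=1$, applied to $\widehat w$, gives $2d(i)-m(w)<ta$. Adding these bounds yields $2d(i)<(2t-1)a$, contrary to the definition of $a$. □

*Proof of Theorem 1.2 (i).* For $j\in J$, let
$$\Theta_j=\{\theta\in\mathbf R\mid c_\theta(w)>0\text{ for all }w\in W_j\text{ with }m(w)\ge a\}.$$
For fixed $w$, the condition $c_\theta(w)>0$ defines a convex set of values $\theta$. Hence each $\Theta_j$ is an interval, possibly empty or unbounded. Proposition 4.4 says that $\bigcap_{j\in J}\Theta_j=\emptyset$.

Finitely many pairwise intersecting intervals have a common point. Therefore $\Theta_j\cap\Theta_k=\emptyset$ for some $j,k\in J$. Put
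$$C=\{w\in W_{\{j,k\}}\mid m(w)\ge a\}.$$
For every $\theta$, the compact convex set $C$ contains a point $w$ with $c_\theta(w)\le0$. Apply Lemma 2.3 to $c$ restricted to $C$, with the constraint $\alpha-\beta=0$. We obtain $w=(\alpha,\alpha,v)\in C$ with $c(w)\le0$.

Here $\alpha\ge a/2=d(i)/(2t-1)$. Since $c$ is convex and $c(\mathbf 0)=0$, the point $(a/2\alpha)w$ gives the required exchange. □

### 4.3 The L-convex Case

*Proof of Theorem 1.2 (ii).* By (LF2), $f(\xi)\ge\langle p,\xi\rangle-g(p)+\lambda\{\xi(N)-r\}$ for $p\in\mathrm{dom}\,g$ and all $\lambda\in\mathbf R$. Hence $\xi(N)=r$ on $\mathrm{dom}\,f$. It follows that $t\ge1$, and that $v(N)=u(N)$ in every application of Lemma 4.1.

Put $d=x-y$, $J=\mathrm{supp}^-(d)$ and $\alpha_0=d(i)/t$. For $v\in[\mathbf 0,d^-]$, define
$$F(v)=f(x-v(N)\chi_i+v)-f(x),\qquad G(v)=f(y+v(N)\chi_i-v)-f(y),$$
and let $F=G=+\infty$ outside this box. Put $F_j(s)=F(s\chi_j)$ and $G_j(s)=G(s\chi_j)$. By convexity, it suffices to find $j\in J$ with $F_j(\alpha_0)+G_j(\alpha_0)\le0$. Suppose that there is none.

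**Claim 1.** For each $j\in J$ there is $\pi_j\in\mathbf R$ such that $F_j(s)-\pi_js$ and $G_j(s)+\pi_js$ have unique minimizers $a_j$ and $b_j$, and $a_j+b_j<\alpha_0$.

[Proof of Claim 1] The functions $F_j$ and $G_j$ are closed and convex, have bounded effective domains, and vanish at $0$. So $F_j^\bullet$ and $G_j^\bullet$ are nonnegative and Lipschitz. By Theorem 2.1 and $F_j(\alpha_0)+G_j(\alpha_0)>0$, there are $\pi',\pi''$ with
$$(\pi'-\pi'')\alpha_0>F_j^\bullet(\pi')+G_j^\bullet(-\pi'')\ge0.$$
Thus $\pi'>\pi''$, and $H(\pi)=F_j^\bullet(\pi)-G_j^\bullet(-\pi)$ satisfies $H(\pi')-H(\pi'')<(\pi'-\pi'')\alpha_0$. Since $H$ is the integral of its derivative, there is a point $\pi_j$ at which both terms of $H$ are differentiable and
$$(F_j^\bullet)'(\pi_j)+(G_j^\bullet)'(-\pi_j)<\alpha_0.$$
These two derivatives are the unique minimizers in question [11, Theorems 23.5 and 25.1]. [End of Claim 1]

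Put $p=\sum_{j\in J}\pi_j\chi_j$.

**Claim 2.** If $\lambda$ minimizes $F-\langle p,\cdot\rangle$ and $\mu$ minimizes $G+\langle p,\cdot\rangle$, then $\lambda(N)+\mu(N)<d(i)$.

[Proof of Claim 2] Suppose that $\lambda(j)>a_j$ for some $j\in J$, and put $u=\{\lambda(j)-a_j\}\chi_j$. Apply Lemma 4.1 with $u$ to the pair
$$(x-\lambda(N)\chi_i+\lambda,\ \ x-a_j\chi_i+a_j\chi_j).$$
The difference of these points is negative only at $i$, so the compensation is $u(N)\chi_i$. Hence
$$F(\lambda-u)+F_j(\lambda(j))\le F(\lambda)+F_j(a_j).$$
The choice of $\lambda$ gives $F(\lambda-u)\ge F(\lambda)-\langle p,u\rangle$. Therefore $\lambda(j)$ also minimizes $F_j(s)-\pi_js$, contrary to uniqueness. Thus $\lambda(j)\le a_j$.

The same argument for the pair $(y+b_j\chi_i-b_j\chi_j,\ y+\mu(N)\chi_i-\mu)$ gives $\mu(j)\le b_j$. Summing over $J$ and using Claim 1 proves the assertion. [End of Claim 2]

Take such minimizers $\lambda$ and $\mu$, and put $\varepsilon=d(i)-\lambda(N)-\mu(N)>0$. Apply Lemma 4.1 with $u=\varepsilon\chi_i$ to the pair $(x-\lambda(N)\chi_i+\lambda,\ y+\mu(N)\chi_i-\mu)$. It gives $v\in[\mathbf 0,(d^--\lambda-\mu)^+]$ with $v(N)=\varepsilon$. Both $\lambda+v$ and $\mu+v$ lie in $[\mathbf 0,d^-]$, and
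$$F(\lambda+v)+G(\mu+v)\le F(\lambda)+G(\mu).$$
The terms $\mp\langle p,v\rangle$ cancel, so $\lambda+v$ and $\mu+v$ are again minimizers as in Claim 2. Their components add up to $d(i)+\varepsilon$, a contradiction.

The optimality of $1/t$ is shown by the following example. □

**Example 4.5.** Let $n=t+1$ and
$$B=\{\xi\in\mathbf R^n\mid\xi(N)=t,\ 0\le\xi(j)\le1\ (j\ge2)\}.$$
The function $\sigma_B(p)=tp(1)+\sum_{j\ge2}(p(j)-p(1))^+$ is L-convex, and its conjugate is $\delta_B$. Take $x=t\chi_1$, $y=\mathbf 1-\chi_1$ and $i=1$. For $j\ge2$, the point $x-\alpha(\chi_1-\chi_j)$ lies in $B$ only if $\alpha\le1=\{x(1)-y(1)\}/t$. □

**Remark 4.6.** In Example 4.5, two compensating coordinates allow only $\alpha\le2$. Hence the factor $1/(2t-1)$ in Theorem 1.2 (i) cannot be replaced by a number greater than $2/t$. □

## 5 Conjugacy

We prove the following statement. It contains Theorem 1.1 and shows that the classes $\mathcal S_n^k$ coincide from $k=2$ on.

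**Theorem 5.1.** *For every $k\ge2$, we have $\mathcal S^k_n=\mathcal S^2_n=\{g^\bullet\mid g\in\mathcal G_n\}$. The conjugacy maps $\mathcal S_n^2\to\mathcal G_n$ and $\mathcal G_n\to\mathcal S^2_n$ are mutually inverse.*

It remains to pass from the exchange axiom to submodularity. For $k=1$ this implication is due to Chen–Li [1].

**Lemma 5.2.** *If $f\in\mathcal S^k_n$ for some $k\ge1$, then $f^\bullet\in\mathcal G_n$.*

*Proof.* By Theorems 3.3 and 2.1, $g=f^\bullet$ is closed proper convex. Suppose first that $\mathrm{dom}\,f$ is bounded, so that $g$ is finite and continuous.

**Claim.** If $p_0\in\mathbf R^n$, and $b,e\in\mathbf R^n_+$ have disjoint supports, then
$$g(p_0+b+e)-g(p_0+b)\le g(p_0+2e)-g(p_0+e).\tag{5.1}$$

[Proof of Claim] Let $x,y\in\mathrm{dom}\,f$ and $d=x-y$. Take $z$ from Lemma 3.2 with $I=\mathrm{supp}\,e\cap\mathrm{supp}^+(d)$. Then $2z\ge d$ on $\mathrm{supp}\,e$, and $z\le0$ on $\mathrm{supp}\,b$. Hence $\langle e,2z-d\rangle-\langle b,z\rangle\ge0$, which is equivalent to
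$$\langle p_0+b+e,x\rangle+\langle p_0+e,y\rangle\le\langle p_0+b,x-z\rangle+\langle p_0+2e,y+z\rangle.$$
Combining this with (3.1), we obtain
$$\{\langle p_0+b+e,x\rangle-f(x)\}+\{\langle p_0+e,y\rangle-f(y)\}\le g(p_0+b)+g(p_0+2e).$$
Taking the supremum over $x$ and $y$ gives (5.1). [End of Claim]

Given $p,q\in\mathbf R^n$ and a positive integer $M$, put $b=(p-q)^+$ and $e=(q-p)^+/M$. Sum (5.1) over $p_0=(p\wedge q)+he$ for $h=0,\dots,M-1$. Both sides telescope, and we get
$$g(p\vee q)-g(p)\le g(q+e)-g((p\wedge q)+e).$$
Letting $M\to\infty$ gives (LF1).

For unbounded $\mathrm{dom}\,f$ we truncate, as in [9, Lemma 5.4]. By Proposition 3.1, $f_M=f+\delta_{[-M,M]^n}$ belongs to $\mathcal S^k_n$ for large $M$. The functions $f_M^\bullet$ are submodular and increase pointwise to $g$. Hence $g$ is submodular. □

*Proof of Theorems 5.1 and 1.1.* If $g\in\mathcal G_n$, then $g^\bullet$ is closed proper convex and $g^{\bullet\bullet}=g$. Let $\alpha$ and $v$ be given by Theorem 1.2 (i). By convexity, (S$_2$-EXC) holds for $g^\bullet$ with the vector $v/\alpha$ and $\alpha_0=\alpha$. So $g^\bullet\in\mathcal S_n^2$.

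Conversely, if $f\in\mathcal S^k_n$, then $f$ is convex by Theorem 3.3, and $f^\bullet\in\mathcal G_n$ by Lemma 5.2. Therefore $f=f^{\bullet\bullet}\in\mathcal S^2_n$. □

**Remark 5.3.** The theorem of Murota–Shioura is recovered as follows. An M-convex function has a submodular conjugate by Lemma 5.2. The conjugate satisfies (LF2) because $x(N)$ is constant on the effective domain [9, Proposition 3.2]. The reverse direction is Theorem 1.2 (ii). □

## 6 Comparison with S-convex Functions

*Proof of Theorem 1.3 (i).* Let $f\in\mathcal S^2_n$ with $n\le3$. Let $x,y\in\mathrm{dom}\,f$, $d=x-y$ and $i\in\mathrm{supp}^+(d)$. Only the case $N=\{i,j,k\}$ and $\mathrm{supp}^-(d)=\{j,k\}$ needs an argument.

By Theorem 5.1, we may apply Lemma 4.1 to $(y,x)$ with $u=d^-(j)\chi_j$. It gives a vector $z=\alpha\chi_i-d^-(j)\chi_j$ that satisfies (3.1), where $0\le\alpha\le d(i)$. The vector
$$d-z=\{d(i)-\alpha\}\chi_i-d^-(k)\chi_k$$
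also satisfies (3.1), since it produces the same two points. At least one of $z$ and $d-z$ has a positive $i$-th component, and convexity yields (S$_1$-EXC). □

For part (ii) we construct a polytope in $\mathbf R^4$. For background on polyhedra with submodular support functions, see [3]. We now write components as subscripts. Let $Q=[0,1]^4$ and $\psi(s)=\max\{0,2s-1\}$, and define
$$h_1(\xi)=\xi_1+\psi(\xi_2)-1,\qquad h_2(\xi)=\xi_3+\psi(\xi_4)-1,$$
$$A=\{\xi\in Q\mid h_1(\xi)+h_2(\xi)\le0,\ h_1(\xi)+2h_2(\xi)\le0\},$$
$$T(\xi)=(1-\xi_1,\,1-\xi_3,\,1-\xi_2,\,1-\xi_4),\qquad P=A\cap T(A).$$
The map $T$ is an involution that preserves $Q$ and $P$, and it interchanges
$$x=(1,0,0,1)\qquad\text{and}\qquad y=(0,1,1,0).$$
Both $h_1$ and $h_2$ vanish at $x$ and at $y$. Hence $P$ is a polytope containing $x$ and $y$.

**Lemma 6.1.** *The support function $\sigma_P$ is submodular.*

*Proof.* We reduce the assertion to one about $A$.

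**Claim 1.** $A\cup T(A)=Q$.

[Proof of Claim 1] By symmetry, it suffices to consider $\xi\in Q\setminus A$ with $\xi_4\le1/2$. Then $h_2(\xi)=\xi_3-1\le0$, so we must have $h_1(\xi)+h_2(\xi)>0$. This means that $\xi_1+\psi(\xi_2)+\xi_3>2$. It forces $\psi(\xi_2)>0$, and hence $\xi_1+2\xi_2+\xi_3>3$.

For $\eta=T(\xi)$, the last inequality reads $\eta_1+\eta_2+2\eta_3<1$. Since $\psi(s)\le s$ on $[0,1]$, we get $h_1(\eta)<-2\eta_3$ and $h_2(\eta)\le\eta_3$. Thus $\eta\in A$. [End of Claim 1]

**Claim 2.** $\sigma_A$ and $\sigma_{T(A)}$ are submodular.

[Proof of Claim 2] The cone generated by $(1,1)$ and $(1,2)$ is the sublattice $D=\{(a,b)\mid0\le a\le b\le2a\}$. By Theorem 2.2,
$$\sigma_A(p)=\inf_{(a,b)\in D}\ \max_{\xi\in Q}\{\langle p,\xi\rangle-ah_1(\xi)-bh_2(\xi)\}.$$
The inner maximum separates over the coordinates. For $a\ge0$,
$$\max_{0\le s\le1}\{\pi s-a\psi(s)\}=\max\{0,\pi/2,\pi-a\}=\pi^+/2+(\pi/2-a)^+.$$
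The inner maximum therefore equals
$$a+b+\tfrac12p_2^++\tfrac12p_4^++(p_1-a)^++(\tfrac12p_2-a)^++(p_3-b)^++(\tfrac12p_4-b)^+.$$
This is submodular in $(p,a,b)$, so $\sigma_A$ is submodular. So is
$$\sigma_{T(A)}(p)=p_1+p_2+p_3+p_4+\sigma_A(-p_1,-p_3,-p_2,-p_4).$$
[End of Claim 2]

We finish with the classical valuation property of support functions (see [12]). Any segment from a point of $A$ to a point of $T(A)$ lies in $Q$. By Claim 1 and connectedness, it meets $P$. Taking the endpoints to be maximizers of $\langle p,\cdot\rangle$ shows that $\sigma_P=\min\{\sigma_A,\sigma_{T(A)}\}$. Also $\sigma_Q=\max\{\sigma_A,\sigma_{T(A)}\}$. Hence
$$\sigma_P=\sigma_A+\sigma_{T(A)}-\sigma_Q.$$
Since $\sigma_Q(p)=\sum_lp_l^+$ is separable, $\sigma_P$ is submodular. □

An exchange between $x$ and $y$ at $i=1$ leads to points of the form
$$x'=(1-\alpha,\beta,\gamma,1),\qquad y'=(\alpha,1-\beta,1-\gamma,0)\qquad(\alpha,\beta,\gamma\ge0).\tag{6.1}$$
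It has at most one compensating coordinate exactly when $\beta\gamma=0$. Let $\Delta(\xi)$ be the $\ell_1$-distance from $\xi$ to $P$.

**Lemma 6.2.** *If $\beta\gamma=0$ in* (6.1), *then $\Delta(x')+\Delta(y')\ge(\alpha+\beta+\gamma)/8$.*

*Proof.* The map $T$ preserves $\Delta$, and its effect on the pair $\{x',y'\}$ is to interchange $\beta$ and $\gamma$. So we may assume $\beta=0$. From $\psi(s)\ge0$ and $\psi(s)\ge2s-1$, every $\xi\in A$ satisfies
$$\xi_1+2\xi_3+4\xi_4\le5,\qquad\xi_1+2\xi_2+\xi_3\le3.$$
Evaluating the first inequality at $x'$ and the second at $y'$, we find
$$2\gamma-\alpha\le4\Delta(x'),\qquad\alpha-\gamma\le2\Delta(y').$$
Hence $\gamma\le4\Delta(x')+2\Delta(y')$ and $\alpha\le4\Delta(x')+4\Delta(y')$. Adding these bounds proves the lemma. □

*Proof of Theorem 1.3 (ii).* For $n=4$, consider the closed proper convex functions
$$f_1=\delta_P,\qquad f_2(\xi)=\tfrac12\min_{\eta\in P}\|\xi-\eta\|_2^2,\qquad f_3(\xi)=17\Delta(\xi)+\|\xi\|_2^2.$$
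The function $f_2$ is finite and continuously differentiable, and $f_3$ is finite and strictly convex.

By Lemma 6.1, the conjugates
$$f_1^\bullet=\sigma_P,\qquad f_2^\bullet=\sigma_P+\tfrac12\|\cdot\|_2^2,\qquad(17\Delta)^\bullet=\sigma_P+\delta_{[-17,17]^4}$$
are submodular. By Theorem 5.1 and Proposition 3.1, $f_3^\bullet$ is submodular as well.

Now let $\alpha>0$ and $\beta\gamma=0$ in (6.1). By Lemma 6.2, at least one of $x'$ and $y'$ lies outside $P$. Thus
$$f_l(x')+f_l(y')>0=f_l(x)+f_l(y)\qquad(l=1,2).$$
Furthermore, $\|x'\|_2^2+\|y'\|_2^2\ge\|x\|_2^2+\|y\|_2^2-2(\alpha+\beta+\gamma)$, so
$$f_3(x')+f_3(y')-f_3(x)-f_3(y)\ge\Big(\frac{17}8-2\Big)(\alpha+\beta+\gamma)>0.$$
All three functions therefore violate (S$_1$-EXC) at $x$, $y$ and $i=1$.

For $n>4$, replace $P$ by $P\times\{\mathbf 0\}$ in $f_1$, add $\sum_{l>4}\xi_l^2$ to $f_2$ and $f_3$, and pad $x$ and $y$ with zeros. The conjugates change only by separable terms, and the violation persists. □

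**Remark 6.3.** The exchange promised by Theorem 1.1 can be seen directly in this example. For $\alpha=1$ and $\beta=\gamma=1/2$, the points $(0,\frac12,\frac12,1)$ and $(1,\frac12,\frac12,0)$ belong to $A$ and are interchanged by $T$. Hence both lie in $P$. □
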